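# The Iteration Bound of LPA-SD for Single-Group Multicast Beamforming Is Tight with Eight Antennas

Claude

*Autonomous unpublished manuscript*

***Abstract*—Linear programming-assisted subgradient descent (LPA-SD) is known to find a $(\bar\delta,\sqrt{\bar\epsilon})$-critical point of the single-group multicast beamforming (SGMB) problem in $O(\bar\epsilon^{-2}+\bar\epsilon^{-1}\bar\delta^{-1})$ iterations. We show that neither term can be improved. For fixed line-search parameters and all sufficiently small $\bar\delta$ and $\bar\epsilon$, we construct an instance with eight antennas and bounded channels, together with a starting point, on which LPA-SD takes this many iterations up to a constant factor. The number of users is proportional to the number of iterations. The linear program is itself a cause of the slowdown: with the minimum-norm direction in its place, the bound drops to $O(\bar\epsilon^{-1}+\bar\epsilon^{-1/2}\bar\delta^{-1})$. We prove that this bound is also tight when the active-set threshold is fixed at $\bar\delta$ and $\bar\delta/\sqrt{\bar\epsilon}$ is small.**

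## I. Introduction

In the single-group multicast beamforming (SGMB) problem, a transmitter with $N$ antennas sends one stream to $K$ users and seeks the unit-norm beamformer that maximizes the smallest signal-to-noise ratio (SNR). The problem is NP-hard [2], so practical methods such as successive linear approximation (SLA) [3] and the projected subgradient method [4] look for approximate critical points.

Jiang, Liu and So [1] introduced linear programming-assisted subgradient descent (LPA-SD) for this purpose. It collects the users whose SNRs are close to the minimum, combines their gradients by a linear program (LP), and performs an Armijo line search. The classical choice of direction is instead the shortest convex combination of these gradients [5], which Jiang and Li [6] used for a maximum of two quadratics. Theorem 2 of [1] bounds the number of iterations of LPA-SD by $O(\bar\epsilon^{-2}+\bar\epsilon^{-1}\bar\delta^{-1})$, where $\bar\delta$ is the active-set tolerance and $\zeta=\sqrt{\bar\epsilon}$ is the gradient tolerance. For $\bar\delta=\bar\epsilon$ this is $O(\zeta^{-4})$, the square of the usual bound for gradient descent. Since the method is fast in simulations, one may suspect that the analysis is loose.

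Existing lower bounds do not decide the matter. Cartis et al. [7] proved that steepest descent can need essentially $\zeta^{-2}$ iterations on a smooth function. Carmon et al. [8] proved this order for all first-order methods in high dimension, and Ou et al. [9] recently obtained it in fixed dimension, up to logarithms. Kornowski [10] treated general nonsmooth functions. None of these constructions is a minimum of rank-one quadratic forms on a sphere, and none addresses the LP rule. We know of no earlier lower bound for LPA-SD.

In this paper, we prove that the bound of [1] is tight in both tolerances, already for $N=8$. For channels of norm at most one, fixed line-search parameters and small $\bar\delta=\bar\epsilon=\zeta^2$, our results give the following comparison.

| Method | Worst-case number of iterations |
|---|---|
| LPA-SD | $\Theta(\zeta^{-4})$ |
| Minimum-norm direction, fixed threshold | $\Theta(\zeta^{-3})$ |
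| SLA, initial SNR bounded away from zero | $O(\zeta^{-2})$ |

The two lower bounds are our contribution, and the upper bounds follow from standard arguments. As in the bound of [1], the number of users is unrestricted. Our instances use a constant number of users per iteration.

Following [7], we prescribe the iterates and then fit an instance to them. The difficulty is that a user cannot be confined to a neighborhood of one iterate, because its SNR and gradient at one point determine its SNR everywhere. Moreover, the trajectory must be very long while staying on a sphere of fixed dimension. We therefore let it zigzag along a smoothed snowflake curve in a torus, and choose users whose SNRs grow quadratically along that torus. The curve is adapted from Assouad's embedding [11]. The idea of a function that increases along a fractal curve of critical points is due to Whitney [12].

## II. Problem Formulation

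We absorb the noise variances into the channels $h_1,\dots,h_K\in\mathbb C^N$ and write the SGMB problem as
$$\max_{\|x\|=1}F(x),\qquad F(x)=\min_k q_{h_k}(x),\qquad q_h(x)=|h^Hx|^2 .$$
This is the problem of [1] with the sign of the objective reversed. Let $\langle y,z\rangle=\operatorname{Re}(y^Hz)$ and $R(y)=y/\|y\|$. The Riemannian gradient of $q_h$ is $g_h(x)=2(hh^Hx-q_h(x)x)$. It satisfies $x^Hg_h(x)=0$ and $\|g_h(x)\|\le\|h\|^2$. If $x^Hd=0$, then
$$(1+\alpha^2\|d\|^2)\,q_h(R(x+\alpha d))=q_h(x)+\alpha\langle g_h(x),d\rangle+\alpha^2|h^Hd|^2. \tag{1}$$
Conversely, given a unit vector $x$, a number $a>0$ and a vector $g$ with $x^Hg=0$, the channel
$$h(x,a,g)=\sqrt a\,\Big(x+\frac{g}{2a}\Big)$$
has SNR $a$ and gradient $g$ at $x$. Its squared norm is $a+\|g\|^2/(4a)$.

A user is *$\delta$-active* at $x$ if $q_h(x)\le F(x)+\delta$. Let $\mathcal C_\delta(x)$ be the convex hull of the gradients of these users. The point $x$ is *$(\delta,\zeta)$-critical* if $\operatorname{dist}(0,\mathcal C_\delta(x))\le\zeta$. We consider two rules that select a direction $d$ and a value $t$ from $\mathcal C=\mathcal C_\delta(x)$:

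- **(LP)** $t=\max_{d\in\mathcal C}\min_{g\in\mathcal C}\langle g,d\rangle$, and $d$ is a maximizer.
- **(MN)** $d$ is the point of minimum norm in $\mathcal C$, and $t=\|d\|^2$.

Under either rule, $\langle g,d\rangle\ge t$ for all $g\in\mathcal C$, and $\operatorname{dist}(0,\mathcal C)^2\le t\le\|d\|^2$.

The algorithm has parameters $\gamma\in(0,1]$, $\theta\in(0,1)$ and $\tau\in[0,1/2]$. It starts with a threshold $\delta=\delta_0\ge\bar\delta$, and repeatedly computes $(d,t)$ and distinguishes three cases:

1) If $t\le\bar\epsilon$ and $\delta\le\bar\delta$, it stops.
2) If $t\le\bar\epsilon$ and $\delta>\bar\delta$, it halves $\delta$.
3) If $t>\bar\epsilon$, it moves to $R(x+\alpha d)$, where $\alpha$ is the largest of $\gamma,\gamma\theta,\gamma\theta^2,\dots$ with $F(R(x+\alpha d))\ge F(x)+\tau\alpha t$.

Only Case 3 counts as an iteration. With rule (LP) this is LPA-SD, as described by the three cases in [1, Sec. III], with trial points normalized as in [1, Sec. IV].

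We first record the upper bounds. The first of them is [1, Theorem 2].

**Proposition 1.** *Let $\|h_k\|\le1$ for all $k$, $\tau>0$ and $\bar\epsilon\le1$. The algorithm returns a $(\bar\delta,\sqrt{\bar\epsilon})$-critical point in $O(\bar\epsilon^{-2}+\bar\epsilon^{-1}\bar\delta^{-1})$ iterations under (LP), and in $O(\bar\epsilon^{-1}+\bar\epsilon^{-1/2}\bar\delta^{-1})$ iterations under (MN). The constants depend only on $\gamma,\theta,\tau$.*

*Proof.* By (1), $q_h(R(x+\alpha d))\ge q_h(x)+\alpha\langle g_h(x),d\rangle-\alpha^2\|d\|^2$. Suppose that $\alpha\le\min\{t/(2\|d\|^2),\,\delta/(3\|d\|)\}$. Then every active user ends with SNR at least $F(x)+\alpha t/2$, and every other user with at least $F(x)+\delta/3\ge F(x)+\alpha t$. Such a step is accepted, so each iteration increases $F$ by at least
$$\tau\min\Big\{\gamma t,\ \frac{\theta t^2}{2\|d\|^2},\ \frac{\theta\delta t}{3\|d\|}\Big\}.$$
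Now use $t>\bar\epsilon$, $\delta>\bar\delta/2$ and $0\le F\le1$, together with $\|d\|\le1$ under (LP) and $\|d\|=\sqrt t$ under (MN). □

For comparison, SLA [3] starts from $y^0=x^0/\sqrt{F(x^0)}$. Its next iterate $y^{s+1}$ is the shortest vector satisfying the affine constraints $|h_k^Hy|^2-|h_k^H(y-y^s)|^2\ge1$. The following is the usual argument for such methods; cf. [13].

**Proposition 2.** *If $\|h_k\|\le1$ for all $k$ and $F(x^0)>0$, then $R(y^s)$ is $(\bar\delta,\sqrt{\bar\epsilon})$-critical for some $s\le1+1/(F(x^0)\min\{\bar\delta,\bar\epsilon/4\})$.*

*Proof.* Put $e=y^{s+1}-y^s$. Since $y^s$ is feasible for the subproblem, $\|e\|^2\le\|y^s\|^2-\|y^{s+1}\|^2$. Hence the values $\|e\|^2$ sum over $s$ to at most $1/F(x^0)$.

The optimality conditions make $y^{s+1}$ a positive multiple of $\sum_k\lambda_kh_kh_k^Hy^s$, where $\lambda$ is a probability vector supported on the tight constraints. Since $\|y^{s+1}\|\ge1$, these users are $\|e\|^2$-active at $x=R(y^{s+1})$. Moreover,
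$$\Big\|\sum_k\lambda_kg_{h_k}(x)\Big\|=\frac{2}{\|y^{s+1}\|}\Big\|(I-xx^H)\sum_k\lambda_kh_kh_k^He\Big\|\le2\|e\|.$$
Thus $x$ is $(\|e\|^2,2\|e\|)$-critical, and the claim follows. □

## III. Construction of a Slow Trajectory

In this section, the constants in $O(\cdot)$ and $\asymp$ are absolute, and $\nu>0$ is sufficiently small. We fix an integer $J\ge0$ and put
$$m=3^J,\qquad \eta=\nu^2/m.$$
The remaining parameters satisfy $0<\beta,\delta\le\nu$, $\ \eta/2\le\ell\le1$ and $\kappa\in\{0,1/4\}$. We define the small angle $\psi>0$ by $\tan2\psi=\beta\ell$. The algorithm will use the step size $\beta$, zigzag at speed $\ell$, and advance along the curve at a speed of order $\eta$.

### A. The curve

Define $W:[0,1]\to\mathbb C^2\cong\mathbb R^4$ by
$$W(u)=\Big(\sum_{j\text{ even}}3^{-j}e^{i9^ju},\ \sum_{j\text{ odd}}3^{-j}e^{i9^ju}\Big),\qquad 0\le j\le J.$$
Summing geometric series gives $\|W\|\le3/2$, $\ 7m/8\le\|W'\|\le3m/2$ and $\|W''\|\le2m^3$.

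**Lemma 1.** *If $\Delta=|u-\tilde u|$, then $\|W(u)-W(\tilde u)\|\ge\frac1{36}\min\{m\Delta,\sqrt\Delta\}$.*

*Proof.* Let $j\le J$ be the largest index with $\omega=9^j\Delta\le\pi$, and consider the component of $W$ that contains term $j$. This term changes by $3^{-j}\cdot2\sin(\omega/2)$ in modulus. The earlier terms together change by at most $3^{-j}\omega/8$, and the later ones by at most $3^{-j}/4$.

If $j=J$, there are no later terms, and the net change is at least $3^{-J}\omega(2/\pi-1/8)\ge m\Delta/2$. Otherwise $\omega\in(\pi/9,\pi]$. The concave function $2\sin(\omega/2)-\omega/8-1/4$ exceeds $1/20$ at both ends of this interval. The net change is then at least $3^{-j}/20\ge\sqrt{\Delta/\pi}/20\ge\sqrt\Delta/36$. □

Identify $\mathbb R^4$ isometrically with $\{\varphi\in\mathbb R^5:\sum_j\varphi_j=0\}$, and set
$$\varphi(u)=\nu W(u),\qquad \rho(u)=\tfrac12+\nu^3u,\qquad \mu(u)=\sqrt{(1-\rho(u)^2)/5}\in[0.38,0.39].$$
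We define a curve on the unit sphere of $\mathbb C^8$, the SNR to be attained along it, and a velocity:
$$p=(\mu e^{i\varphi_1},\dots,\mu e^{i\varphi_5},\rho,0,0),\qquad \Phi=(\rho\cos\psi-\kappa\sin\psi)^2,\qquad v=\frac{\Phi'\,p'}{\|p'\|^2}.$$
Because the phases sum to zero, $p^Hp'=0$. Direct differentiation gives
$$0.3\,\nu m\le\|p'\|\le0.6\,\nu m,\qquad \|p''\|=O(\nu m^3),\qquad \Phi'=\nu^3(1+O(\nu)),\qquad 0\le\Phi''=O(\nu^6).$$
Consequently, $\eta\le\|v\|\le4\eta$ and $\|v'\|=O(\nu^2m)$.

The next lemma shows that $v$ acts as a gradient of $\Phi$ even between distant parts of the curve.

**Lemma 2.** *For $u,\tilde u\in[0,1]$, let $D=\|\varphi(\tilde u)-\varphi(u)\|$. Then*

(a) $\|p(\tilde u)-p(u)\|=O(D)$ *and* $p(u)^Hp(\tilde u)=1+O(D^2)$;

(b) $\|v(\tilde u)-v(u)\|=O(\nu D)$;

(c) $\Phi(\tilde u)-\Phi(u)-\langle v(u),p(\tilde u)-p(u)\rangle=O(\nu D^2)$.

*Proof.* Let $\Delta=|\tilde u-u|$. Lemma 1 gives $\nu\Delta\le\nu\min\{m\Delta,\sqrt\Delta\}\le36D$, so $\rho$ and $\mu$ change by $O(D)$. The phase increments $y_j$ sum to zero, so $\sum_je^{iy_j}=5+O(D^2)$. Together with $5\mu^2+\rho^2=1$, this proves (a).

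The left side of (b) is $O(\nu^2\min\{m\Delta,1/m\})$, and $\min\{m\Delta,1/m\}\le\min\{m\Delta,\sqrt\Delta\}$. This proves (b).

As a function of $\tilde u$, the left side of (c) vanishes together with its derivative at $\tilde u=u$. Its first two derivatives are $O(\nu^3)$ and $O(\nu^3m^2)$. It is therefore $O(\nu^3\min\{\Delta,m^2\Delta^2\})=O(\nu D^2)$. □

### B. The iterates

Let $u_0=0$ and $u_{s+1}=u_s+\beta\Phi'(u_s)/\|p'(u_s)\|^2$, and let $T$ be the last index with $u_T\le1$. The increments are of order $\beta\nu/m^2$, so
$$T\asymp\nu^3/(\beta\eta^2). \tag{2}$$
A subscript $s$ denotes evaluation at $u_s$. We write $F_s=\Phi(u_s)=1/4+O(\nu)$ and $a_s=F_s+\delta\in[1/5,1/3]$. Taylor's theorem gives
$$p_{s+1}-p_s=\beta v_s+O(\nu\beta^2\eta),\qquad \beta\|v_s\|^2\le F_{s+1}-F_s\le17\beta\eta^2. \tag{3}$$

With $e_1,\dots,e_8$ the standard basis, the iterates and the zigzag directions are
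$$x_s=\cos\psi\,p_s-(-1)^s\sin\psi\,e_7,\qquad z_s=\sin\psi\,p_s+(-1)^s\cos\psi\,e_7 .$$
The vectors $x_s,z_s,v_s$ are pairwise orthogonal in $\mathbb C^8$.

For indices $r\ne s$, put $y=\varphi(u_s)-\varphi(u_r)$ and $D=\|y\|\le3\nu$. Let $\chi=0$ if $s-r$ is even, and $\chi=2\psi$ if it is odd. Lemma 1 gives $\beta\eta=O(D)$, and $D\asymp\beta\eta$ when $s=r+1$. From the definitions and Lemma 2(a),
$$\begin{aligned}&x_s=\cos\chi\,x_r+\sin\chi\,z_r+\cos\psi\,(p_s-p_r),\\ &x_r^Hx_s=\cos\chi+O(D^2),\qquad z_r^Hx_s=\sin\chi+O(D^2).\end{aligned} \tag{4}$$

Define $d_s$ by $x_s+\beta d_s=x_{s+1}/(x_s^Hx_{s+1})$, so that $x_s^Hd_s=0$. Then $R(x_s+\beta d_s)$ equals $x_{s+1}$ up to a global phase. We ignore this phase, since the algorithm commutes with it. By (3) and (4),
$$d_s=\ell z_s+v_s+\xi_s,\qquad x_s^H\xi_s=0,\qquad \|\xi_s\|=O(\nu\beta\eta). \tag{5}$$

### C. The users

The minimum SNR will be attained by the *floor users* $e_6\pm\kappa e_7$, which are a single user if $\kappa=0$. At $x_s$, the *lower* floor user $e_6+(-1)^s\kappa e_7$ has SNR $F_s$. The other has SNR
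$$F_s+2\kappa\rho_s\sin2\psi\ge F_s+\tfrac45\kappa\beta\ell. \tag{6}$$
The gradient $g$ of the lower floor user at $x_s$ satisfies
$$\langle g,v_s\rangle=\frac{\|v_s\|^2}{\cos\psi},\qquad \langle g,z_s\rangle=2\sqrt{F_s}\,(\rho_s\sin\psi+\kappa\cos\psi)\le\frac13. \tag{7}$$
The last inner product is at least $1/5$ if $\kappa=1/4$, and at least $\beta\ell/5$ if $\kappa=0$.

The floor users also determine the step size.

**Lemma 3.** *Suppose that an instance contains the floor users, with $F(x_s)=F_s$ and $F(x_{s+1})=F_{s+1}$. Suppose also that $\beta=\gamma\theta^l$ for some integer $l\ge0$, and that*
$$(1-\theta)\big(\tfrac45\kappa\ell+\tfrac16\beta\ell^2\big)>18\eta^2. \tag{8}$$
*If $0<t<2\|v_s\|^2$, then the line search at $x_s$ with direction $d_s$ and value $t$ returns $\beta$.*

*Proof.* By (3) and $\tau\le1/2$, the step $\beta$ is accepted. To treat longer steps, let $h$ be the lower floor user at $x_{s+1}$, and consider the quadratic
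$$P(\alpha)=|h^H(x_s+\alpha d_s)|^2-F_s\|x_s+\alpha d_s\|^2.$$
Its leading coefficient is $-A$, where $A=F_s\|d_s\|^2-|h^Hd_s|^2$. The sixth entry of $v_s$ is $O(\eta^2)$, so (5) gives $|h^Hd_s|\le(\kappa+O(\nu))\ell$ and $\|d_s\|\ge(1-O(\nu))\ell$. Hence $A\ge\ell^2/6$.

By (6) and (3), $P(0)\ge\frac45\kappa\beta\ell$ and $P(\beta)\le18\beta\eta^2$. For $k\ge1/\theta$, condition (8) now yields
$$P(k\beta)/k=P(\beta)-(1-1/k)\big(P(0)+kA\beta^2\big)<0.$$
Thus every longer trial step decreases $F$ and is rejected. □

The other users come in groups of five. For a constant $M\ge6$ and $j=1,\dots,5$, let $n_{r,j}\in\mathbb C^8$ have entries
$$(n_{r,j})_k=2a_rM\,e^{i\varphi_k(u_r)}\big(\mathbf 1_{\{k=j\}}-\tfrac15\big),\qquad k\le5,$$
and zeros elsewhere. These vectors satisfy
$$\sum_jn_{r,j}=0,\qquad x_r^Hn_{r,j}=z_r^Hn_{r,j}=0,\qquad \langle n_{r,j},v_r\rangle=0.$$
Put $M_s=M\mu_s\cos\psi\in[M/3,M/2]$. Since $\sum_ky_k=0$,
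$$\frac{n_{r,j}^Hx_s}{2a_r}=M_s\Big(e^{iy_j}-\frac15\sum_ke^{iy_k}\Big)=M_s\Big(iy_j-\frac{y_j^2}2+\frac{D^2}{10}+O(D^3)\Big). \tag{9}$$
Taking $s=r+1$ in (4) and (9), and then taking real parts, we obtain
$$\langle n_{r,j},d_r\rangle=O(M\beta\eta^2). \tag{10}$$

The following key estimate controls a user placed at $x_r$ at all the other iterates.

**Lemma 4.** *There are absolute constants $M$ and $C$ with the following property, provided $\nu\le1/M$. Let $b\in[0,1]$, $\xi\in\{0,\xi_r\}$ and $h=h(x_r,a_r,\,v_r+bz_r+\xi+n_{r,j})$. Then $\|h\|^2<2M^2$, and for every $s\ne r$,*
$$q_h(x_s)\ge a_s+D^2+b\sin\chi-C\chi^2.$$

*Proof.* Let $g$ be the prescribed gradient. The norm bound follows from $\|g\|\le2M/3+2\le M$.

We have $q_h(x_s)=a_r|Z|^2$ with $Z=x_r^Hx_s+g^Hx_s/(2a_r)$. The term $v_r^Hx_s=\cos\psi\,v_r^H(p_s-p_r)$ is $O(\eta D)$. Since $\beta\eta=O(D)$, its real part is $\langle v_r,p_s-p_r\rangle+O(D^2)$. For the same reason, $\xi^Hx_s=\xi^H(x_s-x_r)=O(D^2+\chi^2)$. Also $MD^3=O(D^2)$. Hence (4) and (9) give
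$$\begin{aligned}\operatorname{Re}Z&=1+M_s\Big(\frac{D^2}{10}-\frac{y_j^2}{2}\Big)+\frac{\langle v_r,p_s-p_r\rangle+b\sin\chi}{2a_r}+O(D^2+\chi^2),\\ \operatorname{Im}Z&=M_sy_j+O(D+\chi),\end{aligned}$$
with constants independent of $M$.

Now use $|Z|^2\ge2\operatorname{Re}Z-1+(\operatorname{Im}Z)^2$ and $(\operatorname{Im}Z)^2\ge M_s^2y_j^2/2-O(D^2+\chi^2)$. The total coefficient of $y_j^2$ is $M_s^2/2-M_s\ge0$. Therefore
$$q_h(x_s)\ge a_r+\langle v_r,p_s-p_r\rangle+b\sin\chi+\frac{M}{75}D^2-O(D^2+\chi^2).$$
By Lemma 2(c), the first two terms sum to $a_s+O(\nu D^2)$. A sufficiently large $M$ completes the proof. □

## IV. Lower Bounds

We fix $M$ and $C$ as in Lemma 4. Multiplying all SNRs by $L$ multiplies the gradients by $L$ and the value $t$ by $L^2$. The iterates are unchanged if $(\gamma,\delta_0,\bar\delta,\bar\epsilon)$ is replaced by $(\gamma/L,L\delta_0,L\bar\delta,L^2\bar\epsilon)$. Taking $L=2M^2$, we may assume in the proofs below that $\gamma\le1/10$, and allow $\|h_k\|^2\le2M^2$.

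We next fix $\nu$, sufficiently small in terms of $M$ and $\gamma$. From now on, implicit constants may depend on $\gamma$ and $\theta$, and $o(1)$ denotes a quantity that tends to zero uniformly as the constant $c$ of the theorems does. In both proofs, $m$ is the largest power of three for which $\eta\ge2\sqrt{\bar\epsilon}$. Thus $\eta^2\asymp\bar\epsilon$.

**Theorem 1.** *For every $\gamma\in(0,1]$ and $\theta\in(0,1)$ there is $c>0$ with the following property. Let $\tau\in[0,1/2]$, $\ \bar\delta,\bar\epsilon\in(0,c]$ and $\delta_0\ge\bar\delta$. There are an instance with $N=8$ and $\|h_k\|\le1$, and a starting point with $F\ge c$, on which LPA-SD performs at least*
$$c\,\big(\bar\epsilon^{-2}+\bar\epsilon^{-1}\bar\delta^{-1}\big)$$
*iterations. The instance has $O(\bar\epsilon^{-2}+\bar\epsilon^{-1}\bar\delta^{-1})$ users. In each of these iterations the LP direction is unique, and the current point is not $(\bar\delta/2,\sqrt{\bar\epsilon})$-critical.*

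*Proof.* Let $\delta\in(\bar\delta/2,\bar\delta]$ be the first of $\delta_0,\delta_0/2,\dots$ that is at most $\bar\delta$. We first show that, with threshold $\delta$, the algorithm follows $x_0,\dots,x_T$. We then force it to adopt this threshold.

*Step 1: Parameters and users.* Let $\ell=1$ and $B=\max\{125,\,108/(1-\theta),\,21C/\theta\}$. Choose $\kappa$ and $\beta\in\{\gamma\theta^l:l\ge0\}$ as follows:

- Case A, $\delta\le\eta^2/B$: take $\kappa=1/4$ and $5\delta<\beta\le5\delta/\theta$.
- Case B, $\delta>\eta^2/B$: take $\kappa=0$ and $B\eta^2<\beta\le B\eta^2/\theta$.

In both cases (8) holds and $\beta\asymp\min\{\delta,\eta^2\}$. By (2), $T\asymp\bar\epsilon^{-2}+\bar\epsilon^{-1}\bar\delta^{-1}$.

The instance contains the floor users. For each $0\le r<T$ and $1\le j\le5$, it also contains a *driver* and a *limiter*, given respectively by
$$h(x_r,a_r,\,d_r+n_{r,j})\qquad\text{and}\qquad h(x_r,a_r,\,v_r+b_{r,j}z_r+n_{r,j}),$$
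where
$$b_{r,j}=\frac{\|v_r\|^2}{2}-\frac{\langle n_{r,j},d_r\rangle}{\langle z_r,d_r\rangle}=\Big(\frac12+o(1)\Big)\|v_r\|^2$$
by (5) and (10). Lemma 4 applies to both kinds of user.

*Step 2: The active set.* Fix $s$ and consider users placed at $r\ne s$. By Lemma 4, such a driver has SNR above $a_s$ at $x_s$. So does such a limiter if $s-r$ is even. If $s-r$ is odd, the limiter has SNR at least
$$a_s+D^2+\beta(\eta^2/4-C\beta).$$
In Case A this exceeds $a_s$, by the choice of $B$. In Case B it exceeds $F_s$ because $\beta^2=o(1)\,\delta$, and it can be at most $a_s$ only if $D=O(\beta)$.

It follows that $F(x_s)=F_s$. By (6), the active users at $x_s$ are the drivers and limiters placed at $s$, the lower floor user and, in Case B only, possibly some limiters with $s-r$ odd and $D=O(\beta)$. We call the last kind *strays*.

*Step 3: Inner products.* Let $s<T$ and $V=\|v_s\|^2$. The mean gradient of the five limiters placed at $s$ is $\bar g=v_s+\frac12Vz_s$. Set
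$$t_s=\langle\bar g,d_s\rangle=\big(\tfrac32+o(1)\big)V<25\eta^2.$$
We claim that the gradients $g$ of the active users at $x_s$ satisfy the following.

| User | $\langle g,d_s\rangle$ | $\langle g,\bar g\rangle$ | $\langle g,v_s\rangle$ |
|---|---|---|---|
| driver placed at $s$ | $1+o(1)$ | $t_s$ | $(1+o(1))V$ |
| limiter placed at $s$ | $t_s$ | $(1+o(1))V$ | $V$ |
| lower floor user | $>t_s$ | $\le5V/4$ | $(1+o(1))V$ |
| stray | $>t_s$ | $(1+o(1))V$ | $(1+o(1))V$ |

The first two rows follow from (5), (10), the orthogonality relations of $n_{s,j}$ and the choice of $b_{s,j}$.

The third row follows from (7). In particular, (5) gives $\langle g,d_s\rangle\ge\langle g,z_s\rangle$, which is at least $1/5$ in Case A and at least $\beta/5>25\eta^2$ in Case B.

Now let $h$ be a stray placed at $r$. Then $x_s-x_r$, $v_s-v_r$ and $n_{s,j}-n_{r,j}$ are all $O(\beta)=O(\eta^2)$, by (4) and Lemma 2. Since $g_h$ is Lipschitz on the sphere,
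$$g=g_h(x_s)=v_s+n_{s,j}+O(\eta^2).$$
This gives the last two entries of the fourth row. For the first entry, note that $s+1-r$ is even, so $q_h(x_{s+1})\ge a_{s+1}\ge a_s\ge q_h(x_s)$. Hence (1) gives
$$\langle g,d_s\rangle\ge\beta\big(a_{s+1}\|d_s\|^2-|h^Hd_s|^2\big).$$
Here $d_s=\pm e_7+O(\eta)$ and the seventh entry of $h$ is $O(\eta^2)$, so $h^Hd_s=O(\eta)$. Also $a_{s+1}\ge1/4-o(1)$. Thus $\langle g,d_s\rangle\ge\beta/5>25\eta^2$, which proves the claim.

*Step 4: The solution of the LP.* Both $\bar g$ and $d_s$ lie in $\mathcal C=\mathcal C_\delta(x_s)$, the latter as the mean gradient of the drivers. By the table, every $d\in\mathcal C$ satisfies
$$\min_{g\in\mathcal C}\langle g,d\rangle\le\langle\bar g,d\rangle\le t_s,$$
and $d_s$ attains this bound. So the LP has value $t_s$.

An optimal $d$ must satisfy $\langle\bar g,d\rangle=t_s$. By the second column it combines only drivers, so $d=d_s+n$ with $n\in\operatorname{conv}\{n_{s,j}\}_j$. The constraint of limiter $j$ then reads $\langle n_{s,j},n\rangle\ge0$. These five numbers sum to zero, so they all vanish and $n=0$. Thus $d_s$ is the unique direction.

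Since $\bar\epsilon<t_s<2V$, the threshold is not changed, and Lemma 3 shows that the next iterate is $x_{s+1}$. The third column gives $\operatorname{dist}(0,\mathcal C)\ge(1-o(1))\eta>\sqrt{\bar\epsilon}$, so $x_s$ is not $(\delta,\sqrt{\bar\epsilon})$-critical.

*Step 5: The starting point.* The eighth antenna has not been used so far. Put $a=F_0-\gamma^2\in[1/5,1/4]$ and
$$x_{-1}=\frac{x_0+\gamma e_8}{\sqrt{1+\gamma^2}},\qquad w=\frac{\gamma x_0-e_8}{\sqrt{1+\gamma^2}},$$
so that $x_{-1}^Hw=0$ and $R(x_{-1}+\gamma w)=x_0$. Add the four users
$$h(x_{-1},a,w),\qquad h(x_{-1},a,\tfrac32\gamma w),\qquad h(x_{-1},a+\tfrac32\delta,\pm2iw).$$
Their squared norms are at most $6$. By (1), each has SNR at least
$$\frac{a+\frac32\gamma^2}{1+\gamma^2}\ge F_0+\frac{\gamma^2}{5}$$
at $x_0$. Their channels lie in the span of $x_0$ and $e_8$, so $q_h(x_s)=q_h(x_0)|x_0^Hx_s|^2$ for $s\ge0$. Both $1-|x_0^Hx_s|^2$ and $F_s-F_0$ are at most an absolute constant times $\nu^2$. By our choice of $\nu$, these four users have SNR above $a_s$ at every $x_s$ with $s\ge0$, and Steps 2–4 are unaffected.

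Every other user has SNR at least $F_0/(1+\gamma^2)>a+\delta$ at $x_{-1}$. Hence $F(x_{-1})=a$.

Start the algorithm at $x_{-1}$. For every threshold of at least $2\delta$, the opposite gradients $\pm2iw$ are both active, so $t=0$. The threshold is therefore halved until it equals $\delta$. At that point $\mathcal C$ is the segment from $\frac32\gamma w$ to $w$. So $x_{-1}$ is not $(\delta,\sqrt{\bar\epsilon})$-critical, and the LP returns the unique direction $w$ with $t=\frac32\gamma>\bar\epsilon$. The step $\gamma$ gains $\gamma^2>\tau\gamma t$ and is accepted.

The algorithm thus visits $x_{-1},x_0,\dots,x_T$, on an instance with at most $10T+6$ users. □

**Remark.** The slow run does not depend on exact ties. Lower the prescribed SNRs of all drivers and limiters by a sufficiently small amount, keeping their prescribed gradients. The run is unchanged, and these users now lie strictly below the threshold at their own iterates. The LP direction is unique whichever strays are active, and all line-search and stopping tests are strict. By continuity over the finitely many steps, the iteration lower bound persists on a nonempty open set of channels and starting points.

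The same trajectory, with a slower zigzag, settles the minimum-norm rule.

**Theorem 2.** *For every $\gamma\in(0,1]$ and $\theta\in(0,1)$ there is $c>0$ with the following property. Let $\tau\in[0,1/2]$, $\ 0<\bar\epsilon\le c$ and $0<\delta_0=\bar\delta\le c\sqrt{\bar\epsilon}$. There are an instance with $N=8$, $\|h_k\|\le1$ and $O(\bar\epsilon^{-1/2}\bar\delta^{-1})$ users, and a starting point, on which the algorithm with rule (MN) performs at least $c\,\bar\epsilon^{-1/2}\bar\delta^{-1}$ iterations.*

*Proof.* Take $\delta=\bar\delta$, $\kappa=1/4$ and $\ell=\eta/2$. Choose $\beta\in\{\gamma\theta^l:l\ge0\}$ with $10\delta/\eta<\beta\le10\delta/(\theta\eta)$. Then $\beta=o(1)$, condition (8) holds, and $T\asymp1/(\delta\eta)$ by (2).

Use the floor users and, for $0\le r<T$ and $1\le j\le5$, the users
$$h\Big(x_r,\ a_r,\ d_r+n_{r,j}-\frac{\langle n_{r,j},d_r\rangle}{\langle z_r,d_r\rangle}z_r\Big).$$
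By (5) and (10), Lemma 4 applies to them with $b=(1+o(1))\ell$. Since $\chi\le\beta\ell$, we have $b\sin\chi\ge C\chi^2$, so each of them is inactive at every iterate other than its own. By (6) and $\beta\ell/5>\delta$, only the lower floor user is active among the two floor users. In particular, $F(x_s)=F_s$.

The five users placed at $s$ have mean gradient $d_s$, and each satisfies $\langle g,d_s\rangle=\|d_s\|^2$. By (5) and (7), the lower floor user satisfies $\langle g,d_s\rangle\ge\eta/20>\|d_s\|^2$. Hence $d_s$ is the minimum-norm point of $\mathcal C_\delta(x_s)$, and
$$t=\|v_s\|^2+\ell^2+o(1)\,\eta^2\in(\bar\epsilon,\,2\|v_s\|^2).$$
By Lemma 3, the algorithm started at $x_0$ visits $x_0,\dots,x_T$. □

## V. Conclusion

For fixed line-search parameters with $\tau>0$, bounded channels and small tolerances, the worst-case iteration complexity of LPA-SD is $\Theta(\bar\epsilon^{-2}+\bar\epsilon^{-1}\bar\delta^{-1})$, even with eight antennas. The bound of [1] can therefore be improved only by changing the algorithm or restricting the instances. On the instances of Theorem 1, the minimum-norm rule saves a factor of order at least $\bar\epsilon^{-1/2}$ in iterations. SLA saves a factor of order at least $\bar\epsilon^{-1}$, although its iterations are more expensive.

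Our lower bounds are asymptotic and concern these two direction rules, so they do not conflict with the good average performance reported in [1]. It remains open how few antennas suffice for the same orders, and what the worst case is when the number of users is also fixed.
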